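# Minimax estimation of cluster-level incremental policy quantiles under copula treatment models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Li (2026) estimate outcome quantiles under a cluster-level incremental propensity score policy, joining machine-learned individual propensity scores by a copula. Their root-$n$ theory requires a propensity error $r_\pi=o(n^{-1/4})$. We show that whether this order is necessary depends on the copula. We consider clusters of fixed size $M$, a correctly specified analytic copula family, bounded outcomes with densities bounded above and below, and black-box nuisance estimates with propensity error measured in supremum norm. For Gaussian, Student $t$ and Clayton copulas, the minimax error is of order $n^{-1/2}+r_\pi r_m+r_\pi^2$, where $r_m$ is the outcome regression error. For the positively dependent Frank copula with unknown parameter, the last term becomes $r_\pi^3$ exactly when $M\ge4$. No exchangeable copula with dependent pairs does better. Over all analytic copulas, and apart from finitely many policy increments for each, the best exponent is the least $k$ with $\binom{M+k}{k}>2^M$, which is asymptotically about $0.294M$.

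## 1 Introduction

### 1.1 Background and motivating research question

Incremental policies describe what would happen if the odds of treatment were multiplied by a constant (Kennedy, 2019; Lee et al., 2025). For clustered data with interference, Cheng and Li (2026) introduced the cluster-level incremental propensity score policy (CPS), which tilts the joint law of a cluster's treatments and thereby retains their dependence. They fit that law by a hybrid copula model, with machine-learned margins and a parametric copula. Their quantile estimator is asymptotically normal when the nuisance estimates are consistent and

$$r_\pi r_m=o(n^{-1/2}),\qquad r_\pi^2=o(n^{-1/2}).\tag{1}$$

The second condition is not relieved by any improvement in the outcome model. We ask how far it can be weakened within the hybrid copula model.

We use the structure-agnostic framework of Balakrishnan et al. (2023), in which only the accuracy of the nuisance estimates is known. Existing results suggest that (1) is final. Jin and Syrgkanis (2025) prove that product and squared errors are unavoidable for a broad class of functionals. Escanciano and Terschuur (2026) show that, with continuous covariates and an otherwise unrestricted law, quadratic bias has no exact finite-variance correction based on pairs of observations. Higher-order estimators of causal quantiles obtain their gains from smoothness (Zhang et al., 2026).

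Two lines of work are closest to ours. Jin et al. (2025), extending Mackey et al. (2018), show that independent non-Gaussian treatment noise permits faster structure-agnostic rates in the partially linear model. For a binary treatment, however, they prove that first-order debiasing is optimal. Bonhomme et al. (2024, 2026) construct higher-order orthogonal moments in likelihood models. Their basic construction uses a nonsingular matrix of generalized scores, and they note that its rank is limited when the data are binary. These works do not determine this rank for copula models, or the minimax error when the rank is deficient.

### 1.2 Our contributions

Under the assumptions of Section 2, we obtain matching upper and lower bounds of the form

$$n^{-1/2}+r_\pi r_m+r_\pi^{\kappa}$$

for the CPS quantile. Table 1 lists the exponents.

**Table 1.** Minimax exponents. In the first four rows the copula parameter may be unknown. The Archimedean families are positively dependent. In the last row, the lower bound excludes at most $M-1$ policy increments for each copula.

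| Treatment copula | Cluster size | $\kappa$ | Largest order of $r_\pi$ allowing a root-$n$ rate |
|---|---|---|---|
| Gaussian, Student $t$, Clayton, independence | $M\ge2$ | 2 | $n^{-1/4}$ |
| Frank | $M=2,3$ | 2 | $n^{-1/4}$ |
| Frank | $M\ge4$ | 3 | $n^{-1/6}$ |
| Gumbel, Joe, Ali–Mikhail–Haq | $M$ large enough | 3 | $n^{-1/6}$ |
| Best analytic copula (known) | $M\ge2$ | $\kappa_M=\min\{k:\binom{M+k}{k}>2^M\}$ | $n^{-1/(2\kappa_M)}$ |

First, we show that both orders in (1) are necessary for the Gaussian copula that Cheng and Li use, even if its correlation is known. The cause is the *simplifying assumption* of the vine copula literature (Stöber et al., 2013). Every copula satisfying it has exponent 2.

Second, we show that dependence among binary treatments can remove the squared error, with no smoothness in the covariates. Four cluster members suffice for the Frank copula. Among known frailty copulas in large clusters, only Clayton and independence fail to give exponent 3.

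Third, we find the limits of this improvement. The exponent is at most 3 for exchangeable copulas with dependent pairs. For general copulas the limit is $\kappa_M$, and we construct a polynomial copula that attains it.

The improvements require the propensity error to be controlled in a norm stronger than the $L_2$ norm of Cheng and Li. The $L_\kappa$ norm is enough, and no weaker $L_p$ norm is (Remark 1).

## 2 Problem setup

### 2.1 Data structure and notations

We observe $n$ independent copies of a cluster $(X,A,Y)$ of size $M\ge2$. The covariates $X\in[0,1]^{d_X}$ have an arbitrary law, the treatments are $A\in\{0,1\}^M$, and the outcomes are $Y\in[0,1]^M$. Write $[M]=\{1,\dots,M\}$, $s(a)=\sum_ja_j$, and

$$u_j(x)=\mathbb P(A_j=0\mid X=x),\qquad \bar Y(\theta)=\frac1M\sum_j\mathbb I(Y_j\le\theta),\qquad m(\theta,a,x)=\mathbb E[\bar Y(\theta)\mid A=a,X=x].$$

Let $\{C_\gamma:\gamma\in\Gamma\}$ be a family of $M$-variate copulas. The set $\Gamma$ is a single point ($\gamma$ *known*) or a compact interval ($\gamma$ *unknown*). For $U\sim C_\gamma$ and $S\subseteq[M]$, define

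$$C_S(u,\gamma)=\mathbb P(U_j\le u_j\text{ for all }j\in S),\qquad \pi(a;u,\gamma)=\mathbb P\{\mathbb I(U_j>u_j)=a_j\text{ for all }j\}.$$

We omit $\gamma$ when it is fixed. Fix $\epsilon\in(0,1/2)$ and $K\ge2$, and let $\mathcal U=[\epsilon,1-\epsilon]^M$.

**Assumption 1.** (Hybrid copula model) For some $\gamma\in\Gamma$, $\mathbb P(A=a\mid X=x)=\pi(a;u(x),\gamma)$ with $u(x)\in\mathcal U$. On the open unit cube, each margin $C_S$ is smooth in $(u,\gamma)$, is real analytic in $u$, and has a positive density.

**Assumption 2.** (Outcome density) Each $m(\cdot,a,x)$ has a density on $[0,1]$ with values in $[1/K,K]$.

Interference within a cluster is unrestricted. Both assumptions are in force throughout.

### 2.2 The estimand and its minimax risk

Fix $q\in(0,1)$ and an increment $\delta>0$ with $\delta\ne1$. The CPS assigns $a$ with probability

$$H(a;u,\gamma)=\omega(a;u,\gamma)\pi(a;u,\gamma),\qquad \omega(a;u,\gamma)=\frac{\delta^{s(a)}}{Z(u,\gamma)},\qquad Z=\sum_a\delta^{s(a)}\pi(a;\cdot).$$

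The target is $Q=F^{-1}(q)$, where

$$F(\theta)=\mathbb E\sum_aH(a;u(X),\gamma)\,m(\theta,a,X).$$

Under consistency and ignorability, this is the quantile $Q^{(\star)}_{\mathrm{CPS},\delta}(q)$ of Cheng and Li.

A *pilot* is a nonrandom triple $(\hat u,\tilde\gamma,\hat m)$, where $\hat u$ takes values in $\mathcal U$, $\tilde\gamma\in\Gamma$, and $\hat m$ satisfies Assumption 2. It represents fits obtained from separate data. For $r_\pi,r_m\in[0,1]$, let $\mathcal P$ contain the laws satisfying Assumptions 1–2 and

$$\sup_x|\hat u(x)-u(x)|\le r_\pi,\qquad|\tilde\gamma-\gamma|\le r_\pi,\qquad\sup_{\theta,a}\|(\hat m-m)(\theta,a,X)\|_2\le r_m.\tag{2}$$

Here $|\cdot|$ is the maximum norm on vectors. The minimax risk is

$$R_n=\sup_{\text{pilots}}\ \inf_{\hat Q}\ \sup_{\mathbb P\in\mathcal P}\mathbb E|\hat Q-Q|.$$

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the copula family and $(M,\epsilon,K,\delta,q)$. The family has *exponent* $\kappa$ if $R_n\asymp n^{-1/2}+r_\pi r_m+r_\pi^\kappa$ for all $n,r_\pi,r_m$.

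### 2.3 Example copulas

1. *Simplified copulas.* We call a copula simplified if the copula of $(U_2,\dots,U_M)$ given $U_1=u_1$ does not depend on $u_1$. This holds trivially when $M=2$. For every $M$ it holds for the independence, Gaussian, Student $t$ and Clayton copulas (Stöber et al., 2013). In the last three cases, $u_1$ affects only the location and scale of the remaining latent variables, or the scale of a gamma frailty.

2. *Frailty copulas.* These are the Archimedean copulas $C_S(u)=\psi\{\sum_{j\in S}\psi^{-1}(u_j)\}$ for which $\psi$ is the Laplace transform of a positive random variable (Marshall and Olkin, 1988). Independence has $\psi(t)=e^{-t}$. We use the following families, with $\Gamma$ a compact subset of the stated range.

| Family | $\psi(t)$ | Range |
|---|---|---|
| Clayton | $(1+t)^{-1/\gamma}$ | $\gamma>0$ |
| Frank | $-\gamma^{-1}\log\{1-(1-e^{-\gamma})e^{-t}\}$ | $\gamma>0$ |
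| Gumbel | $\exp(-t^\gamma)$ | $0<\gamma<1$ |
| Joe | $1-(1-e^{-t})^\gamma$ | $0<\gamma<1$ |
| Ali–Mikhail–Haq | $(1-\gamma)/(e^t-\gamma)$ | $0<\gamma<1$ |

## 3 General lower and upper bounds

### 3.1 Lower bounds from differential identities

A propensity error that oscillates rapidly in $x$ cannot be learned by comparing clusters. It may still alter the average frequencies of the $2^M$ treatment patterns, and so reveal its own moments. This fails when the pattern probabilities satisfy a common differential identity.

Fix $\gamma$. By inclusion–exclusion,

$$\mathcal V:=\operatorname{span}\{\pi(a;\cdot):a\in\{0,1\}^M\}=\operatorname{span}\{C_S:S\subseteq[M]\}.$$

This space contains $1,u_1,\dots,u_M$. The functions $H(a;\cdot)$ span $\{f/Z:f\in\mathcal V\}$.

**Definition 1.** An *annihilator of order $k$* at $u^*$ is a functional $Lf=\sum_{|\alpha|\le k}c_\alpha\partial^\alpha f(u^*)$ that vanishes on $\mathcal V$, where $|\alpha|=\sum_j\alpha_j$ for multi-indices. It is an *obstruction* if $u^*$ is interior to $\mathcal U$ and $L(f/Z)\ne0$ for some $f\in\mathcal V$.

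**Theorem 1.** (Lower bounds) *For every family, $R_n\gtrsim n^{-1/2}+r_\pi r_m$. If some $C_\gamma$ has an obstruction of order $k$, then also $R_n\gtrsim r_\pi^k$.*

Thus no copula removes the product term. All proofs are in the Appendix.

### 3.2 Proposed estimator

Write $\vartheta=(u,\gamma)$. For $k\ge2$, let $Jf(\vartheta)$ be the vector of all partial derivatives of $f$ in $u$ of orders $0,\dots,k$. When $\gamma$ is unknown, we consider only $k=2$ and append $\partial_\gamma f$ to $Jf$.

**Definition 2.** The family is *$k$-free* if, at every $\vartheta\in\mathcal U\times\Gamma$, the vectors $J\pi(a;\vartheta)$, $a\in\{0,1\}^M$, span the whole space of such derivative vectors.

The name follows the free maps of Gromov (1986). For a $k$-free family, the matrix $\Sigma=\sum_aJ\pi(a)J\pi(a)^T/\pi(a)$ is invertible. For smooth $f$, put

$$W_f(a';\vartheta)=\frac{J\pi(a';\vartheta)^T\,\Sigma(\vartheta)^{-1}Jf(\vartheta)}{\pi(a';\vartheta)}.$$

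This is the projection on generalized scores of Waterman and Lindsay (1996) and Bonhomme et al. (2024). Since $\sum_{a'}J\pi(a')W_f(a')=Jf$, Taylor's theorem and compactness give

$$\Big|\sum_{a'}\pi(a';\vartheta)W_f(a';\vartheta')-f(\vartheta)\Big|\lesssim|u-u'|^{k+1}+|\gamma-\gamma'|\,(|u-u'|+|\gamma-\gamma'|).\tag{3}$$

We need only $f=H(a;\cdot)$ and $f(\vartheta)=\gamma$, whose weights we denote by $W_a$ and $W_\gamma$.

For an arbitrary family, we instead set $k=1$ and use Cheng and Li's first-order correction,

$$W_a(a';\vartheta)=H(a;\vartheta)\Big\{1+\frac{\mathbb I(a'=a)}{\pi(a;\vartheta)}-\omega(a';\vartheta)\Big\}.$$

The difference in (3) is then $H(a;\vartheta')(y-1)(x-y)/y$, where $x=\pi(a;\vartheta)/\pi(a;\vartheta')$ and $y=Z(\vartheta)/Z(\vartheta')$. So (3) holds with $k=1$.

The estimator combines these weights with repeated localization of the outcome regression (Kallus et al., 2024).

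1. Split the clusters into $k+2$ folds of nearly equal size, with empirical means $\mathbb P_0,\dots,\mathbb P_{k+1}$.
2. If $k=1$ or $\gamma$ is known, set $\hat\gamma=\tilde\gamma$. Otherwise let $\hat\gamma$ be the point of $\Gamma$ nearest to $\mathbb P_0W_\gamma(A;\hat u(X),\tilde\gamma)$. Write $\hat\vartheta=(\hat u(X),\hat\gamma)$.
3. Set $\theta_0=1/2$. For $l=1,\dots,k+1$, compute
$$\hat F_l(\theta)=\mathbb P_l\Big[\omega(A;\hat\vartheta)\{\bar Y(\theta)-\hat m(\theta_{l-1},A,X)\}+\sum_aW_a(A;\hat\vartheta)\,\hat m(\theta_{l-1},a,X)\Big]$$
and $\theta_l=\inf\{\theta\in[0,1]:\hat F_l(\theta)\ge q\}$, with $\inf\emptyset=1$.
4. Let $\hat Q$ be the average of $\theta_{k+1}$ over the $k+2$ cyclic relabelings of the folds.

Each $\hat F_l$ is nondecreasing. The procedure does not use the values of $r_\pi$ and $r_m$.

### 3.3 Large-sample properties

**Theorem 2.** *Suppose that $k=1$ or that the family is $k$-free.*

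*a. (Risk bound) Uniformly over pilots and over $\mathcal P$,*
$$\mathbb E|\hat Q-Q|\lesssim n^{-1/2}+r_\pi r_m+r_\pi^{k+1}.$$

*b. (Asymptotic normality) Fix a law for which $F$ is differentiable at $Q$. Let the pilots satisfy (2) with $r_m\to0$ and $r_\pi r_m+r_\pi^{k+1}=o(n^{-1/2})$. Then $\sqrt n(\hat Q-Q)\to N(0,\mathbb E\varphi^2/F'(Q)^2)$ in distribution, where, with $\vartheta=(u(X),\gamma)$,*
$$\varphi=\omega(A;\vartheta)\{\bar Y(Q)-m(Q,A,X)\}+\sum_aW_a(A;\vartheta)\,m(Q,a,X)-q.$$

Theorems 1 and 2 reduce the problem to finding obstructions and proving freeness, which we do next.

## 4 Minimax exponents

### 4.1 Copulas for which the fourth-root condition is necessary

A copula has *stochastically increasing pairs* if $\partial_i^2C_{\{i,j\}}\le0$ for all $i\ne j$.

**Theorem 3.** (Exponent two) *The family has exponent 2 if, for some $\gamma\in\Gamma$, either*

*a. $C_\gamma$ is simplified; or*

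*b. $M=3$ and $C_\gamma$ has stochastically increasing pairs, as every frailty copula does.*

For the Gaussian copula, the obstruction is explicit. In the coordinates $z_j=\Phi^{-1}(u_j)$, every margin satisfies

$$\Big(\partial_1+z_1+\sum_{j\ne1}\rho_{1j}\partial_j\Big)\partial_1C_S=0,$$

where $\rho_{1j}$ are the latent correlations. Larger clusters therefore do not help. Part (b) covers the cluster size in Cheng and Li's Add Health analysis.

### 4.2 Exchangeable copulas

**Theorem 4.** (Exponent three)

*a. If some $C_\gamma$ is exchangeable and its pairs are not independent, then $R_n\gtrsim r_\pi^3$.*

*b. The Frank family, with $\gamma$ known or unknown, is 2-free and has exponent 3 for every $M\ge4$.*

*c. The same holds for all sufficiently large $M$ for every known frailty copula other than Clayton and independence, and for the Gumbel, Joe and Ali–Mikhail–Haq families with $\gamma$ unknown. The required $M$ may depend on the family and on $\epsilon$.*

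For example, take the Frank copula with $M=4$, $r_\pi=n^{-1/5}$ and $r_m=n^{-1/3}$. Then $\hat Q$ is asymptotically normal at the root-$n$ rate. With the same errors, the minimax risk is of order $n^{-2/5}$ if $M=3$ or if the copula is Gaussian.

At $M=4$ there is no slack in part (b). The 16 treatment patterns must reproduce 15 derivatives in $u$ and one in $\gamma$, at every parameter value.

### 4.3 The best exponent over all copulas

Recall that $\kappa_M=\min\{k:\binom{M+k}{k}>2^M\}$.

**Theorem 5.** (Extremal copulas) *Let $M\ge2$.*

*a. There is a polynomial copula with positive density, depending only on $M$ and $\epsilon$, such that, when it is known, $R_n\lesssim n^{-1/2}+r_\pi r_m+r_\pi^{\kappa_M}$ for every $\delta\neq1$.*

*b. For every family satisfying Assumption 1, $R_n\gtrsim n^{-1/2}+r_\pi r_m+r_\pi^{\kappa_M}$ for all but at most $M-1$ values of $\delta\ne1$.*

For $M=3,4,7,10,20$, the values of $\kappa_M$ are $2,3,4,5,8$. The Frank copula attains $\kappa_M$ for every $M\le6$. By Stirling's formula, $\kappa_M/M$ converges to the root $c\approx0.294$ of $(1+c)\log(1+c)-c\log c=\log2$.

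**Remark 1.** (The error norm) Replace the supremum over $x$ in (2) by the $L_p$ norm, $2\le p<\infty$. Each exponent $\kappa$ established above then becomes $\min(\kappa,p)$; see Appendix A.6. In particular, if only the $L_2$ error is controlled, both orders in (1) are necessary for every family satisfying Assumption 1.

## 5 Discussion

The copula in a cluster propensity model affects how accurately the margins must be learned. The rate conditions of Cheng and Li are sharp for the Gaussian copula in their numerical work. Under several other standard copulas, a sufficiently accurate outcome regression can compensate for a propensity error well above $n^{-1/4}$.

The gain relies on correct specification of the copula. The weights involve $\Sigma^{-1}$ and may be large near independence, and we do not claim that $\hat Q$ is semiparametrically efficient. The copula in Theorem 5(a) establishes a limit and is not proposed for data analysis. Our lower bounds concern the least favorable pilots. We have not determined the smallest cluster size in Theorem 4(c), or the exponents for quantiles that fix an individual's own treatment.

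## Appendix: Proofs

Increasing $u_j$ by $h$ switches $A_j$ from 1 to 0 with probability $h$. This switch changes $\delta^{s(A)}$ by $(1-\delta)\delta^{\sum_{i\ne j}A_i}$. Hence

$$\text{all }\partial_jZ\text{ have the sign of }1-\delta,\qquad|\partial_jZ|\ge|1-\delta|\min(1,\delta)^{M-1}.\tag{4}$$

Since $R_n$ is nondecreasing in $r_\pi$, it suffices to prove lower bounds for small $r_\pi$. We write $e_1$ for the first coordinate vector.

### A.1 Proof of Theorem 1

The first lemma uses leading homogeneous terms, in the manner of de Boor and Ron (1990).

**Lemma 1.** *Let $L$ be an annihilator of order $k$ at $u^*$, and let $h$ be analytic with $Lh\ne0$. For all small $r>0$, there are finitely supported probability measures $\mu_0,\mu_1$ on $\{|u-u^*|\le r\}$ that agree on $\mathcal V$ and satisfy $\int h\,d(\mu_1-\mu_0)\gtrsim r^k$.*

*Proof.* Call the lowest-degree nonzero homogeneous part of a Taylor series at $u^*$ its leading form. The subspaces of $\mathcal V$ vanishing to successive orders decrease to $\{0\}$, by analyticity. A basis $f_1,\dots,f_p$ adapted to these subspaces has linearly independent leading forms $P_1,\dots,P_p$. Let $d_i$ be their degrees.

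For $f\in\mathcal V$ we have $L(h-f)\ne0$, so the leading form of $h-f$ has degree at most $k$. Choose $f_0=h-f$ to maximize this degree, $d_0$. Its leading form $P_0$ is outside the span of $P_1,\dots,P_p$. Otherwise, subtracting a combination of the $f_i$ with $d_i=d_0$ would raise the degree.

There are therefore points $z_0,\dots,z_p\in[-1,1]^M$ for which the matrix $\{P_i(z_l)\}$ is invertible. The matrix $\{r^{-d_i}f_i(u^*+rz_l)\}$ converges to it as $r\to0$. For small $r$, the system

$$\sum_l\nu_lf_i(u^*+rz_l)=r^{d_0}\,\mathbb I(i=0),\qquad i=0,\dots,p,$$

has a nonzero solution bounded uniformly in $r$. Since $1\in\mathcal V$, we have $\sum_l\nu_l=0$. Normalize the positive and negative parts of $\nu$ to obtain $\mu_1$ and $\mu_0$. ∎

Now fix $\gamma=\tilde\gamma$. Let $Y_2,\dots,Y_M$ be uniform and independent of everything else. Give $Y_1$ the conditional density $1+\lambda(a,x)(1-2y)$, where $|\lambda|\le1/2$. Then

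$$F(\theta)=\theta+\Lambda\theta(1-\theta)/M,\qquad\Lambda=\mathbb E\sum_aH(a;u(X))\lambda(a,X).$$

Thus $Q$ is a function of $\Lambda\in[-1/2,1/2]$ whose derivative is bounded and bounded away from zero. The next lemma is a standard mixture argument (Robins et al., 2009; Balakrishnan et al., 2023).

**Lemma 2.** *Let $\mu_0,\mu_1$ be finitely supported laws of $(u,\lambda)\in\mathcal U\times[-1/2,1/2]^{2^M}$. Suppose that $|u-u^*|\le r_\pi$ and $|\lambda-\lambda^*|\le r_m$ on their supports, for a fixed $(u^*,\lambda^*)$ in the same set. Suppose also that $\pi(a;u)$ and $\pi(a;u)\lambda(a)$ have the same means under both laws, for every $a$. Then*

$$R_n\gtrsim D:=\Big|\int\sum_aH(a;u)\lambda(a)\,d(\mu_1-\mu_0)\Big|.$$

*Proof.* Take the constant pilot given by $(u^*,\lambda^*)$, and let $X$ be uniform. Divide its range into $N$ cells of equal volume. Under prior $i$, draw $(u,\lambda)$ independently from $\mu_i$ for each cell. Every resulting law belongs to $\mathcal P$.

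Given covariates in distinct cells, the pairs $(A,Y)$ are independent under each mixture. Their density is $\int\pi(a;u)\{1+\lambda(a)(1-2y_1)\}\,d\mu_i$, which does not depend on $i$. The two mixtures are therefore within $n^2/N$ in total variation.

Under each prior, $\Lambda$ has variance at most $1/N$, and its two prior means differ by $D$. The two Bayes risks of any estimator thus sum to at least $cD(1-n^2/N)-O(N^{-1/2})$, for a constant $c>0$. Let $N\to\infty$. ∎

*The term $r_\pi^k$.* Let $L(f/Z)\ne0$ with $f\in\mathcal V$. After scaling $f$, we can write $f/Z=\sum_a\lambda^*(a)H(a;\cdot)$ with $|\lambda^*|\le1/2$. Apply Lemma 1 to $h=f/Z$, and then Lemma 2 with $\lambda=\lambda^*$.

*The term $r_\pi r_m$.* Let $u^*=(1/2,\dots,1/2)$ and $\lambda^*=0$. Under both laws, let $u=u^*+\sigma(1/2-\epsilon)r_\pi e_1$, where $\sigma$ is a uniform random sign. Fix a pattern $a_0$, and write $\pi_\pm,\omega_\pm$ for the values of $\pi(a_0;u),\omega(a_0;u)$ at $\sigma=\pm1$. Set $\lambda(a)=0$ for $a\ne a_0$, and

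$$\lambda(a_0)=\frac{r_m}2\,\sigma\ \text{ under }\mu_1,\qquad\lambda(a_0)=\frac{r_m}2\,\frac{\pi_+-\pi_-}{\pi_++\pi_-}\ \text{ under }\mu_0.$$

The means in Lemma 2 agree, and by (4),

$$D=\frac{r_m}2\,\frac{\pi_+\pi_-}{\pi_++\pi_-}\,|\omega_+-\omega_-|\gtrsim r_\pi r_m.$$

*The term $n^{-1/2}$.* Take an exact pilot with constant $u$ and $\lambda(a,x)=\mathbb I(x_1\le1/2)/2$. Let $X$ be uniform on each half of its range, with $\mathbb P(X_1\le1/2)$ equal to $1/2$ or $1/2+1/(4\sqrt n)$. The two samples have bounded Kullback–Leibler divergence, and the values of $\Lambda$ differ by $1/(8\sqrt n)$. Le Cam's two-point bound completes the proof. ∎

### A.2 Proof of Theorem 2

We may assume $n\ge k+2$. Consider one labeling of the folds. Let $F_l$ be the conditional mean of $\hat F_l$ given the earlier folds. Let $\zeta$ be $\sum_l\sup_\theta|\hat F_l-F_l|$, plus the absolute deviation of the average in Step 2 from its mean when that average is used.

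The summands are bounded and depend on $\theta$ only through indicators of half-lines. The maximal inequality for Vapnik–Chervonenkis classes gives $\mathbb E\zeta\lesssim n^{-1/2}$. Also $\zeta\lesssim1$.

If $\gamma$ is updated in Step 2, then $k=2$, and (3) gives $|\hat\gamma-\gamma|\lesssim r_\pi^2+\zeta$. In every case, therefore, $|\hat\vartheta-\vartheta|\lesssim r_\pi+\zeta$, and

$$E_a:=\sum_{a'}\pi(a';\vartheta)W_a(a';\hat\vartheta)-H(a;\vartheta)\quad\text{satisfies}\quad|E_a|\lesssim r_\pi^{k+1}+\zeta(r_\pi+\zeta).$$

Since $H=\omega\pi$, integration over a new $X$ gives

$$F_l(\theta)-F(\theta)=\mathbb E_X\sum_a\Big[\pi(a;\vartheta)\{\omega(a;\hat\vartheta)-\omega(a;\vartheta)\}\{m(\theta,a,X)-\hat m(\theta_{l-1},a,X)\}+E_a\,\hat m(\theta_{l-1},a,X)\Big].$$

Consequently,

$$|F_l(\theta)-F(\theta)|\lesssim(r_\pi+\zeta)(r_m+|\theta-\theta_{l-1}|+\zeta)+r_\pi^{k+1}.\tag{5}$$

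*Part (a).* The slope of $F_l$ on $[0,1]$ is at least $\min\omega/K>0$. Hence $|\theta_l-Q|\lesssim\zeta+|F_l(Q)-q|$. By (5),

$$|\theta_l-Q|\lesssim r_\pi|\theta_{l-1}-Q|+r_\pi r_m+r_\pi^{k+1}+\zeta.$$

Induction gives $|\theta_l-Q|\lesssim r_\pi^l+r_\pi r_m+\zeta$ for $l\le k+1$. Take expectations and average over the labelings.

*Part (b).* The last bound gives $|\theta_k-Q|=O_{\mathbb P}(r_\pi^k+n^{-1/2})$. Fix $z$ and put $\theta=Q+z/\sqrt n$. For $l=k+1$, the right side of (5) is $o_{\mathbb P}(n^{-1/2})$. The summand of $\hat F_{k+1}(\theta)$ converges to $\varphi+q$ in $L_2$, in probability. Chebyshev's inequality, applied conditionally on the earlier folds, yields

$$\sqrt n\{\hat F_{k+1}(Q+z/\sqrt n)-q\}=\sqrt n\,\mathbb P_{k+1}\varphi+F'(Q)z+o_{\mathbb P}(1).$$

The left side is nondecreasing in $z$, so the expansion is uniform on compact sets. It follows that $\theta_{k+1}-Q=-\mathbb P_{k+1}\varphi/F'(Q)+o_{\mathbb P}(n^{-1/2})$. Averaging over the labelings and applying the central limit theorem completes the proof. ∎

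### A.3 Proof of Theorem 3

By Theorems 1 and 2, it suffices to find an obstruction of order 2. An annihilator of order 2 vanishes on $1,u_1,\dots,u_M$, so it has the form $L=\sum_{i,j}B_{ij}\partial_i\partial_j$ with $B$ symmetric. The product rule gives

$$L(u_j/Z)-u_j^*L(1/Z)=-2(B\nabla Z)_j/Z^2.$$

Thus an annihilator at an interior point is an obstruction whenever $B\nabla Z\ne0$. Fix any interior point $u^*$.

*Part (a).* Put $h_j=\partial_1C_{\{1,j\}}$ for $j\ge2$. Since $\partial_jh_j>0$, there is a smooth curve through $u^*$, parametrized by $u_1$, on which every $h_j$ is constant. Let $v$ be its tangent at $u^*$, so that $v_1=1$.

For $S\not\ni1$, the function $\partial_1C_{S\cup\{1\}}$ is the conditional distribution function of $U_S$ given $U_1=u_1$. Because the copula is simplified, it is a function of $(h_j)_{j\in S}$ alone, and so is constant on the curve. Also $\partial_1C_S=0$. Hence $L=(v\cdot\nabla)\partial_1$ is an annihilator, with

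$$2B\nabla Z=(v\cdot\nabla Z)e_1+(\partial_1Z)v.$$

By (4), this can vanish only if $v=e_1$. In that case it equals $2(\partial_1Z)e_1\ne0$.

*Part (b).* When $M=3$, functionals of order at most 2 form a space of dimension 10, whereas $\dim\mathcal V\le8$. So there is an annihilator with $B\ne0$. Applying it to $C_{\{i,j\}}$ gives

$$B_{ij}=\ell_{ij}B_{ii}+\ell_{ji}B_{jj},\qquad\ell_{ij}=-\frac{\partial_i^2C_{\{i,j\}}}{2\,\partial_i\partial_jC_{\{i,j\}}}\ge0.$$

Put $z_i=|\partial_iZ|>0$. If $B\nabla Z=0$, then $Bz=0$ by (4), so

$$|B_{ii}|\Big(z_i+\sum_{j\ne i}\ell_{ij}z_j\Big)\le\sum_{j\ne i}\ell_{ji}|B_{jj}|z_j.$$

Multiply by $z_i$ and sum over $i$. The double sums cancel, leaving $\sum_i|B_{ii}|z_i^2\le0$. This forces $B=0$, a contradiction.

Finally, a frailty copula has $\partial_iC_{\{i,j\}}=\psi'(t_i+t_j)/\psi'(t_i)$, where $t_i=\psi^{-1}(u_i)$. The function $-\psi'$ is a Laplace transform, hence log-convex. The ratio is therefore nondecreasing in $t_i$ and nonincreasing in $u_i$. ∎

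### A.4 Proof of Theorem 4

*Part (a).* The case $M=2$ follows from Theorem 3(a), so let $M\ge3$. Put $f=C_{\{1,3\}}$. If $\partial_1^2f$ vanished on an open set, analyticity would make $f$ affine in $u_1$. Its boundary values would then give $f=u_1u_3$, which is excluded. So there is an interior point of $\mathcal U$ with $u_1=u_2$ and $\partial_1^2f\ne0$.

At this point, $L=\partial_1^2\partial_2-\partial_1\partial_2^2$ is an annihilator. Indeed, each $C_S$ either omits one of $u_1,u_2$ or is symmetric in them. The function $g=1/Z$ is also symmetric, so $Lg=0$. The product rule gives

$$L(fg)=\partial_1^2f\,\partial_2g+\partial_1f\,(2\partial_1\partial_2g-\partial_2^2g),\qquad L(u_1g)=2\partial_1\partial_2g-\partial_2^2g.$$

Since $\partial_2g\ne0$ by (4), these cannot both vanish. Thus $L$ is an obstruction of order 3.

*Reduction for parts (b) and (c).* Frailty copulas are exchangeable, and their pairs are independent only when $\psi$ is exponential. By part (a) and Theorems 1–2, it remains to prove 2-freeness.

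Use the coordinates $t_j=\psi^{-1}(u_j)>0$ and $\gamma$. This change preserves the span of the derivatives collected in $J$. Write $t_S=\sum_{j\in S}t_j$ and $\dot\psi=\partial_\gamma\psi$. A linear combination of these derivatives that vanishes on every $C_S$ has no term of order zero, since $C_\emptyset=1$. It is therefore $\sum b_j\partial_j+\sum B_{ij}\partial_i\partial_j+d\,\partial_\gamma$, with $B$ symmetric and

$$b(S)\psi'(t_S)+B(S)\psi''(t_S)+d\,\dot\psi(t_S)=0\qquad(S\ne\emptyset).\tag{6}$$

Here $b(S)=\sum_{j\in S}b_j$ and $B(S)=\sum_{i,j\in S}B_{ij}$. The last term is absent when $\gamma$ is known.

It suffices to show that $b=0$ and $d=0$. Since $\psi''>0$, (6) then gives $B(S)=0$ for all $S$, and hence $B=0$.

*Part (b).* Put $\beta=1-e^{-\gamma}$, $y=\beta e^{-t}$ and $\rho=\gamma/(e^\gamma-1)<1$. Differentiation gives $\psi'/\psi''=y-1$ and

$$\frac{\gamma\dot\psi}{\psi''}=\rho(1-y)+\frac{(1-y)^2\log(1-y)}y=\rho-1+\Big(\frac32-\rho\Big)y-\sum_{l\ge2}c_ly^l,\qquad c_l=\frac2{l(l^2-1)}.$$

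Since $\dot\psi(0)=0$, equation (6) also holds for $S=\emptyset$, and

$$\Big(\frac32-\rho\Big)\beta-\sum_{l\ge2}c_l\beta^l=1-\rho>0.\tag{7}$$

Let $w_j=e^{-t_j}$ and $x_{jl}=1+w_j+\dots+w_j^{l-1}\ge1$. Fix $T\subseteq[M]$ with $|T|\ge3$. Divide (6) by $\psi''(t_S)$ and apply the alternating sum $\sum_{S\subseteq T}(-1)^{|T\setminus S|}$. This removes constants, $b(S)$ and $B(S)$. It sends $\prod_{j\in S}w_j^l$ to $\prod_{j\in T}(w_j^l-1)$, and $b(S)\prod_{j\in S}w_j$ to $\sum_{j\in T}b_jw_j\prod_{i\in T\setminus\{j\}}(w_i-1)$. Dividing by $\prod_{j\in T}(w_j-1)$, we obtain

$$\beta\sum_{j\in T}\frac{b_jw_j}{w_j-1}+\frac d\gamma\Big\{\Big(\frac32-\rho\Big)\beta-\sum_{l\ge2}c_l\beta^l\prod_{j\in T}x_{jl}\Big\}=0.\tag{8}$$

Add (8) over the four triples in $\{1,2,3,4\}$, and subtract three times (8) for the whole set $\{1,2,3,4\}$. The terms in $b$ cancel, leaving

$$d\,\Big\{\Big(\frac32-\rho\Big)\beta-\sum_{l\ge2}c_l\beta^lP(x_{1l},\dots,x_{4l})\Big\}=0,\qquad P(x)=\sum_{i=1}^4\prod_{j\ne i}x_j-3\prod_{j=1}^4x_j.$$

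On $[1,\infty)^4$, we have $\partial_1P=x_2x_3+x_2x_4+x_3x_4-3x_2x_3x_4\le0$, and likewise for the other coordinates. Hence $P\le P(1,1,1,1)=1$. By (7), the expression in braces is positive, so $d=0$.

Now (8) says that the numbers $b_jw_j/(w_j-1)$ sum to zero over every triple. Since $M\ge4$, they are all equal, and hence all zero.

*Part (c).* We proceed in three steps, omitting $\dot\psi$ when $\gamma$ is known.

**Step 1: the functions $t\psi'$, $t\psi''$, $t^2\psi''$ and $\dot\psi$ are linearly independent.** A relation among the first three gives $-\psi'/\psi''=a_0+a_1t$, which is positive on $(0,\infty)$. If $a_1=0$, then $\psi$ is exponential. If $a_1>0$, then $-\psi'$ is proportional to $(a_0+a_1t)^{-1/a_1}$. Its integral is one, which forces $a_0>0$, $a_1<1$ and $\psi=(1+a_1t/a_0)^{1-1/a_1}$. These are the independence and Clayton copulas, which are excluded.

It remains to rule out a relation involving $\dot\psi$. For Gumbel, $\dot\psi/\psi=-t^\gamma\log t$, whereas the other three functions divided by $\psi$ are finite sums of powers of $t$. For Joe and Ali–Mikhail–Haq, $\psi'$, $\psi''$ and $\dot\psi$ are holomorphic and $2\pi\mathrm i$-periodic on $\operatorname{Re}t>0$. Evaluating a relation at $z=t+2\pi\mathrm il$, $l\in\mathbb Z$, gives a quadratic polynomial in $z$ with infinitely many roots. Its constant term must vanish, so the coefficient of $\dot\psi$ is zero.

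**Step 2: clusters with many equal coordinates.** Let $I\subset(0,\infty)$ be a compact interval containing all possible $t_j$. The functions $\psi',\psi'',\dot\psi$ are bounded and holomorphic on every half-plane $\operatorname{Re}t>t_0>0$. By the Blaschke condition, a bounded holomorphic function on such a half-plane that vanishes on an infinite real arithmetic progression is zero. Apply this after division by $(1+t)^2$. By Step 1, for each $(\tau,\tau',\gamma)\in I^2\times\Gamma$ and all large $N$:

- (i) the four functions of Step 1 are linearly independent on $\{\tau,2\tau,\dots,N\tau\}$;
- (ii) $\psi',\psi'',t\psi''$ are linearly independent on $\{\tau'+l\tau:0\le l\le N-2\}$.

These conditions are open and persist as $N$ increases. By compactness, one $N$ works for all $(\tau,\tau',\gamma)$.

Consider (6) for $N+1$ members at $t=(\tau,\dots,\tau,\tau')$. First, average over the sets $S\subseteq[N]$ of size $l$. The average of $b(S)$ is $l\,b([N])/N$, and that of $B(S)$ is a combination of $l$ and $l^2$. By (i), $d=0$ and $b([N])=0$.

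Next, for distinct $i,j\in[N]$, subtract the equations for $S\cup\{i\}$ and $S\cup\{j\}$, and average over $S\subseteq[N]\setminus\{i,j\}$ of size $l$. The result is

$$(b_i-b_j)\psi'(\tau+l\tau)+(\text{an affine function of }l)\,\psi''(\tau+l\tau)=0.$$

By (ii) with $\tau'=\tau$, we get $b_i=b_j$. Hence $b_1=\dots=b_N=0$, and $B(S)=0$ for $S\subseteq[N]$.

Finally, average the equations for $S\cup\{N+1\}$ over $S\subseteq[N]$ of size $l$. The coefficient of $\psi''$ is again affine in $l$, so (ii) gives $b_{N+1}=0$.

**Step 3: arbitrary coordinates.** Full rank is an open condition. By compactness, there is $\eta>0$ such that the system for $N+1$ members has only the zero solution at every point of $I^{N+1}\times\Gamma$ whose first $N$ coordinates are within $\eta$ of one another.

If $M>N\lceil|I|/\eta\rceil$, every $t\in I^M$ has $N$ such coordinates, by the pigeonhole principle. Call their index set $T$. For each $j\notin T$, restrict (6) to subsets of $T\cup\{j\}$. This gives $d=0$ and $b=0$ on $T\cup\{j\}$. Hence $b=0$. ∎

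### A.5 Proof of Theorem 5

*Part (a).* Put $k=\kappa_M-1$, so that $1\le k<M$ and $\binom{M+k}k\le2^M$. If $k=1$, the independence copula suffices by Theorem 2. Otherwise we construct a $k$-free copula.

Let $\mathcal A$ contain the multi-indices with $|\alpha|\le k$ and some $\alpha_j\ge2$. Let $\mathcal T$ contain the subsets of $[M]$ with more than $k$ elements. Then

$$|\mathcal A|=\binom{M+k}k-\sum_{l\le k}\binom Ml\le|\mathcal T|.$$

For each $l>k$, let each $\alpha\in\mathcal A$ spread mass $\binom Ml/|\mathcal T|$ evenly over the sets of size $l$ that contain its support. Each $\alpha$ distributes total mass one. By permutation symmetry, each $T\in\mathcal T$ receives $|\mathcal A|/|\mathcal T|\le1$. Hall's condition follows, so there is an injection $\alpha\mapsto T_\alpha\in\mathcal T$ with $\operatorname{supp}\alpha\subseteq T_\alpha$.

For an integer $N\ge1$ and $\eta>0$, define

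$$g_\alpha(u)=u^\alpha\prod_{j\in T_\alpha}\{1-(2u_j-1)^{2N}\},\qquad C(u)=\prod_ju_j+\sum_{\alpha\in\mathcal A}\eta^{M+1-|T_\alpha|}g_\alpha(u)\prod_{j\notin T_\alpha}u_j.$$

The polynomial $g_\alpha$ involves only coordinates in $T_\alpha$, and it vanishes when any of them is 0 or 1. Thus $C$ vanishes when a coordinate is zero and has uniform univariate margins. For fixed $N$, its mixed derivative $\partial_1\cdots\partial_MC$ is $1+O(\eta)$. So $C$ is a copula satisfying Assumption 1 when $\eta$ is small.

The margin $C_S$ retains exactly those terms of the sum with $T_\alpha\subseteq S$. In particular, $\mathcal V$ contains every square-free monomial of degree at most $k$.

Fix $v\in\mathcal U$ and $\alpha\in\mathcal A$, and write $T=T_\alpha$. The space $\mathcal V$ also contains

$$\sum_{S\subseteq T}C_S(u)\prod_{j\in T\setminus S}(-v_j)=\prod_{j\in T}(u_j-v_j)+\sum_{\alpha':T_{\alpha'}\subseteq T}\eta^{M+1-|T_{\alpha'}|}g_{\alpha'}(u)\prod_{j\in T\setminus T_{\alpha'}}(u_j-v_j).$$

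All derivatives of the first product up to order $k$ vanish at $v$, since $|T|>k$. By injectivity, every $\alpha'\ne\alpha$ in the sum has $|T_{\alpha'}|<|T|$. Dividing by $\eta^{M+1-|T|}$ therefore gives an element of $\mathcal V$ whose derivative vector at $v$ is $Jg_\alpha(v)+O(\eta)$, uniformly in $v$ for fixed $N$.

As $N\to\infty$, $Jg_\alpha\to J(u^\alpha)$ uniformly on $\mathcal U$. The derivative vectors of all monomials of degree at most $k$ form an invertible matrix, whose inverse is bounded on $\mathcal U$. Choosing $N$ large and then $\eta$ small makes $C$ a $k$-free copula. Theorem 2 now applies.

*Part (b).* Fix $\gamma$. Let $G_l(u)$ be the probability that $U_j\le u_j$ for at least $l$ indices $j$. We first show that $G=(G_1,\dots,G_M)$ has a nonsingular Jacobian at some interior point of $\mathcal U$.

Set $x_1=c_1=1/2$, and define recursively

$$x_{l+1}=\frac{c_l}{2M}\quad(1\le l\le M),\qquad c_l=C_{[l]}(x_2,\dots,x_l,x_l)\quad(2\le l\le M).$$

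Then $0<c_l\le x_l$. Consider the box $\prod_l[x_{l+1},x_l]$. On the face $u_l=x_l$, we have $G_l\ge C_{[l]}\ge c_l$. On the face $u_l=x_{l+1}$, we have $G_l\le\sum_{j\ge l}u_j\le c_l/2$, because any $l$ indices include one that is at least $l$.

By the Poincaré–Miranda theorem, the image of $G$ contains $\prod_l[c_l/2,c_l]$. By Sard's theorem, its Jacobian determinant is not identically zero. Being analytic, it is nonzero at some interior point $u^*$ of $\mathcal U$.

Let $\mathcal J$ be the algebra of Taylor polynomials of order $\kappa_M$ at $u^*$, with truncated multiplication. Let $\bar{\mathcal V}$ be the image of $\mathcal V$ in $\mathcal J$. It contains 1, and it is a proper subspace because $\dim\mathcal J>2^M$.

Suppose that, for some $\delta$, there is no obstruction of order $\kappa_M$ at $u^*$. Every functional vanishing on $\bar{\mathcal V}$ then vanishes on $Z^{-1}\bar{\mathcal V}$, so $Z^{-1}\bar{\mathcal V}\subseteq\bar{\mathcal V}$. The dimensions agree, and hence $Z\bar{\mathcal V}=\bar{\mathcal V}$. The last identity also holds at $\delta=1$, where $Z=1$. With $G_0=1$ and $G_{M+1}=0$,

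$$Z=\sum_{l=0}^M\delta^{M-l}(G_l-G_{l+1}).$$

If $M$ values of $\delta\ne1$ had no obstruction, polynomial interpolation at these values and at 1 would give $G_l\bar{\mathcal V}\subseteq\bar{\mathcal V}$ for every $l$. The $G_l$ are local coordinates, so together with 1 they generate $\mathcal J$. This would imply $\bar{\mathcal V}=\mathcal J$, a contradiction. Theorem 1 completes the proof. ∎

### A.6 Proof of Remark 1

In Appendix A.2, apply the Cauchy–Schwarz inequality to the product term, and bound the integral of (3) using $\mathbb E|\hat u-u|^{k+1}\le r_\pi^{\min(p,k+1)}$. This gives the upper bound. The earlier lower bounds persist because the class of laws has grown. It remains to prove $R_n\gtrsim r_\pi^p$.

If $\mathcal V$ were closed under multiplication by $1/Z$, it would contain all powers of $1/Z$. These are linearly independent by (4), which is impossible. So some $h=f/Z$ with $f\in\mathcal V$ lies outside $\mathcal V$, and by analyticity this remains true after restriction to $\mathcal U$. By linear algebra, two fixed finitely supported laws on $\mathcal U$ agree on $\mathcal V$ and differ on $h$.

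Choose $\lambda=\lambda^*$ to represent a multiple of $h$, as in Appendix A.1. Run the construction of Lemma 2 with these two laws on a covariate region of probability $r_\pi^p$, and use the pilot elsewhere. The $L_p$ error is at most $r_\pi$, and the prior means of $\Lambda$ differ by a constant multiple of $r_\pi^p$. ∎
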